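# UNDECIDABILITY OF APPROACHABILITY WITHOUT RECALL AGAINST AN OBSERVING OPPONENT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Katz [10] asked how the class of sets approachable in the sense of Blackwell [2] varies with the information given to player I. In his formulation a referee sends a signal after each play, and the strategy of player I is a function of these signals alone. Player I therefore knows his own past moves only so far as the signals reveal them. For three kinds of information Katz obtained conditions involving a single play of the game. The present paper shows that, if player II is allowed to see the past moves, no condition which can be checked by an algorithm covers all information matrices. This is so even when the payoffs are real numbers and the set to be approached is an interval.

Let $G=\|g(i,j)\|$ be a finite matrix of points of Euclidean $N$-space. Let $\mathscr I$ assign to each pair $(i,j)$ a probability distribution on a finite set of signals. At stage $n$ the players choose a row $i_n$ and a column $j_n$, and a signal $a_n$ is drawn from the corresponding distribution. A strategy $f$ for player I gives the distribution of $i_n$ as a function of $a_1,\dots,a_{n-1}$; it is *pure* if all these distributions are degenerate. A strategy $h$ for player II gives the distribution of $j_n$ as a function of $i_1,j_1,\dots,i_{n-1},j_{n-1}$. He is not told the signals. Since he has perfect recall, he may equivalently make private random choices and remember them.

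Write $\bar g_n$ for the average of the first $n$ payoffs and $\delta_n$ for its distance from a closed set $S$. Then $S$ is *approachable* if for some $f$ one has $P\{\delta_n\to0\}=1$ for every $h$. This is the model of [10], except that there $h$ does not depend on the past. Nothing is asserted here about that case.

If player I also remembers his own moves, the problem for convex $S$ has been solved by Perchet [14]. The condition is that for every mixed column $q$ there be a mixed row $p$ with $g(p,q')\in S$ for all $q'$ which give the same signal distribution as $q$ against each row. For rational games and polytopes this can be decided by elimination of quantifiers. In the same setting closed sets are treated in [15] and rates of convergence in [11].

For a player restricted to pure strategies, Gossner and Vieille [8] expressed the value of a real-valued game by an entropy formula. Gossner and Tomala [7] did the same for a team, and both results were extended in [16]. In those papers the opponent has no hidden influence on the source of randomness. Undecidability is familiar for decision problems with a hidden state [12], but the games considered here have no state.

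The main result is Theorem 1 of §6. From each Turing machine one can compute a game with $N=1$ and an interval which is approachable if the machine halts. If it does not halt, player II can bring the average payoff to a fixed distance from the interval. The proof uses the undecidability of subgroup tests [4], [5]. Theorem 2 gives undecidability for a square in the plane using only the domino problem [1]. It also shows that in the plane neither approachability nor its failure can always be certified by a finite computation. In §7 it is shown that the pure-strategy value of a real-valued repeated game with signals cannot be approximated by an algorithm. The same holds for the value of a team of two partners with identical information.

The idea is to make player I supply the missing state himself. The payoffs compel him to copy past signals into later moves, one for one. This is deduced from an entropy count of the kind used in [8], together with a quantitative form of Arrow's theorem. The pattern of copying is a labelled graph, whose local properties player II can test. The graph problem is described in §2, and the game is constructed in §3 and analyzed in §§4 and 5.

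**2. Permutation systems.** A *system* $\Sigma$ consists of finite nonempty sets $E$ of letters and $\Lambda$ of labels, a set $L_e\subseteq\Lambda^2$ for each letter $e$, and a set $R_\lambda\subseteq E^4$ of relations for each label $\lambda$. A *model* is a finite nonempty set $V$ with permutations $\sigma_e$, $e\in E$, and a labelling $\lambda:V\to\Lambda$. A point $v$ is *satisfied* if

$$(\lambda(v),\lambda(\sigma_ev))\in L_e\quad(e\in E),\qquad \sigma_a\sigma_bv=\sigma_{a'}\sigma_{b'}v\quad((a,b,a',b')\in R_{\lambda(v)}).$$

The *defect* $d(\Sigma)$ is the infimum, over all models, of the fraction of unsatisfied points. Throughout the paper $C$ denotes positive numbers, not always the same, which can be computed from $\Sigma$.

Two known results will be used. The first is Berger's theorem [1] that it is undecidable whether a finite set of square tiles with colored edges tiles the plane.

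The second concerns *subgroup tests*. Such a test is a rational probability distribution on finitely many challenges. A challenge is a finite subset of the free group on a finite set $X$, together with a list of its subsets which are accepted. A point in a finite action of the free group passes the challenge if its stabilizer meets the given set in an accepted subset. The *sofic value* is the supremum, over finite actions, of the probability that a uniformly chosen point passes a random challenge. From a Turing machine one can compute a test and a rational $\gamma_0>0$ such that the sofic value is $1$ if the machine halts and at most $1-\gamma_0$ otherwise. See [4, Theorems 7.3 and 7.4]; the latter is proved in [5].

LEMMA 1. (a) *From a finite set of tiles one can compute a system whose defect is zero if and only if the tiles tile the plane.*

(b) *From a Turing machine one can compute a system $\Sigma$ and a rational $\gamma>0$ such that $d(\Sigma)=0$ if the machine halts and $d(\Sigma)\ge\gamma$ otherwise.*

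*Proof.* (a) Let $E=\{1,2\}$, let the labels be the tiles, and let $L_1,L_2$ be the horizontal and vertical matching rules. Impose the relation $(1,2,2,1)$ at every label. A tiled $k\times k$ square, wrapped on a torus, is a model with at most $2k$ unsatisfied points. Conversely, if fewer than a fraction $k^{-2}$ of the points of a model are unsatisfied, there is a $v$ for which all $\sigma_1^x\sigma_2^yv$, $0\le x,y<k$, are satisfied. Their labels tile a $k\times k$ square, and compactness gives a tiling of the plane.

(b) Take the test just described and discard challenges of probability zero. Let $E$ be a finite subset of the free group which contains $1$, $X^{\pm1}$ and the sets occurring in the challenges, and which is closed under taking suffixes of reduced words. A label is a pair $(T,\chi)$ with $1\in T\subseteq E$ and $\chi\in\{0,\dots,2|E|\}$.

A pair $((T,\chi),(T',\chi'))$ belongs to $L_1$ if $T$ passes every challenge and $\chi=\chi'$. It belongs to $L_w$, $w\ne1$, if $w\in T$ or $\chi\ne\chi'$. The relations at $(T,\chi)$ are

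$$(1,w,w,1)\ \ (w\in E),\qquad (x,w,1,xw)\ \ (x\in X^{\pm1};\ w,xw\in E),\qquad (1,w,1,1)\ \ (w\in T).$$

Given a finite action, let $\sigma_w$ be the action of $w$ and let $T(v)$ be the part of the stabilizer of $v$ in $E$. Let $\chi$ be a proper coloring of the graph joining $v$ to each $\sigma_wv\ne v$, whose degrees are at most $2|E|$. Every point which passes all challenges is satisfied. Thus sofic value $1$ implies $d(\Sigma)=0$.

Conversely, suppose a model has a fraction $\beta$ of unsatisfied points, and put $\tau_w=\sigma_1^{-1}\sigma_w$. By the first two kinds of relation, $\tau_x\tau_w$ and $\tau_{xw}$ agree outside a fraction $C\beta$ of the points. Hence, in the action generated by the $\tau_x$, $x\in X$, each $w\in E$ acts as $\tau_w$ outside a fraction $C\beta$. At a satisfied point, $\tau_wv=v$ if and only if $w\in T(v)$. The sofic value is therefore at least $1-C\beta$, and one may take $\gamma=\gamma_0/C$.

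**3. The game associated with a system.** Fix $\Sigma$. A *message* is a tuple $(e,\lambda,\xi,(\xi_a)_{a\in E})$ with $e\in E$, $\lambda\in\Lambda$, $\xi\in\{0,1\}$ and $\xi_a\in\{0,1,*\}$. Number the messages $1,\dots,M$ and regard them as residues modulo $q=2M+1$. The negative of a message is then neither zero nor a message.

The integers $c=1,\dots,q$ are called *colors*. Put $D=1+\dots+q$, and let $Y$ be the set of tuples $y=(y^1,\dots,y^q)$ with $y^c\in\{0,1\}^c$. A *type* is a distribution $\tau$ on $Y$ of one of two kinds. A type of color $c$ is uniform on a set $\{y:y^c=v\}$, and has size $\kappa(\tau)=c$. The remaining types are the point masses, which have size $D$. A *bet* is a vertex of the rational polyhedron

$$\Big\{\beta\in\mathbb R^Y:\ \sum_y\beta(y)\tau(y)\le\kappa(\tau)^2\ \text{ for every type }\tau\Big\}.$$

The $m=2|E|$ pairs $(e,1),(e,2)$ are called *ports*, and are taken in a fixed order.

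A row consists of a label $\lambda$ and an *entry* $y\in Y$ for each port. A *regular* column is a complete plan for the following procedure.

1. Player II is shown $\lambda$.
2. For each port in turn he chooses a bet $\beta$, and he may also make a *claim* $(c,v)$, asserting that $y^c=v$. He is then shown the entry $y$ and collects $\beta(y)$.
3. For each port he chooses a color $c$, pays $c^2$, and supplies a string in $\{0,1\}^c$.

The referee completes each supplied string to an element of $Y$, called a *key*, by drawing the other components uniformly and independently. The signal consists of the row played and the $m$ keys. It does not mention the colors.

There is also one *forged* column for each possible signal. It produces that signal whatever row is played.

Two payoffs are defined, both regarded as gains of player II. For a regular column, $u_1$ is the amount collected less the amount paid.

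To define $u_2$, let the code *sent* on $e$ be the color chosen at $(e,1)$ minus that chosen at $(e,2)$, modulo $q$. The code *received* on $e$ is the corresponding difference of the claimed colors, or zero if either claim is missing.

The stage is *faithful* if all codes sent are zero, or if for some bit $\xi$ the code sent on every $e$ is $(e,\lambda,\xi,(\xi_a))$. Here $\xi_a$ is the third term of the message received on $a$, or $*$ if the code received on $a$ is not a message.

There is a *fault* in either of the following cases.

(i) The code received on some $e$ is neither zero nor a message $(e,\lambda',\dots)$ with $(\lambda,\lambda')\in L_e$.

(ii) For some $(a,b,a',b')\in R_\lambda$, messages are received on $b$ and $b'$, and the term $\xi_a$ of the first and the term $\xi_{a'}$ of the second are distinct bits.

With $K=2(1+|E|+|E|^2)$, put

$$u_2=\mathbf 1\{\text{fault}\}-K\big(\mathbf 1\{\text{unfaithful}\}+\text{number of wrong claims}\big).$$

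Finally choose an integer $L\ge\max(mD^2,K)$ which bounds $|u_1|$ and $|u_2|$ on regular columns, and put $u_1=u_2=-L$ on forged columns. All these data are rational and computable from $\Sigma$. Bars will denote averages over the first $n$ stages.

**4. Systems of defect zero.** In this case player I has only to copy keys along the edges of a good model.

LEMMA 2. *If $d(\Sigma)=0$, player I has a pure strategy such that, for every $h$, with probability one $\limsup\bar u_1\le0$ and $\limsup\bar u_2\le0$.*

*Proof.* A *run* on a model $V$ is a succession of layers $l=1,2,\dots$, each containing one stage $(v,l)$ for every $v\in V$. At stage $(v,l)$ player I uses the label $\lambda(v)$. For $l\ge2$ his entries at $(e,1),(e,2)$ are the keys reported at these ports at stage $(\sigma_ev,l-1)$, which is called a *parent* of $(v,l)$. In the first layer his entries are zero.

Call a stage *exceptional* if it lies in the first two layers of its run or its point is unsatisfied. Player I plays successive runs on models whose fractions of unsatisfied points tend to zero. He makes the runs so long that the exceptional stages have density zero.

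A key is copied at most once, and until then the components drawn by the referee affect nothing that player II sees. Hence, given what player II has seen, an entry copied from a regular stage is distributed according to a type of the color which he gave to that key. Replace the return of each bet, and the indicator that each claim is wrong, by its conditional expectation. This changes the cumulative payoffs by martingales with bounded increments. It therefore suffices to bound the altered sums by $C$ times the number of exceptional stages.

A bet on a copied key of color $c$ now returns at most the amount $c^2$ already paid. The bets on the keys of a forged stage return at most $mD^2\le L$. This gives the bound for $u_1$.

Call a stage *suspect* if it is forged, or is unfaithful, or contains a claim of the wrong color about a key copied from a regular stage. Such a claim is wrong with conditional probability at least $1/2$. Each suspect stage thus contributes at most $-K/2$ to the altered sum of $u_2$, apart from the indicator of a fault.

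Suppose $(v,l)$ is not exceptional, and that neither it, its parents nor their parents are suspect. Each nonzero code received on $e$ is then the faithful message sent by $(\sigma_ev,l-1)$, so (i) does not occur. Two bits compared in (ii) both equal the bit $\xi$ of the stage $(\sigma_a\sigma_bv,l-2)=(\sigma_{a'}\sigma_{b'}v,l-2)$, so (ii) does not occur. Consequently each suspect stage accounts for at most $1+|E|+|E|^2=K/2$ faults at nonexceptional stages. This gives the bound for $u_2$.

**5. Systems of positive defect.** Call a strategy for player II *fair* if it uses only regular columns and each string supplied is a fresh, uniformly distributed one.

Fix a strategy for player I. The rows $i_t$ and the $m$-tuples of keys $k_t$ then have the same joint distribution against all fair strategies, and are independent of the other random choices of player II. Moreover, $k_t$ is uniform and independent of $i_1,\dots,i_t,k_1,\dots,k_{t-1}$. Any random sequence $\omega=(i_t,k_t)_{t\le n}$ with this last property will be called a *process*. Its *entropy* is $H(i_1,\dots,i_n\mid k_1,\dots,k_n)$.

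One may think of $\omega$ as drawn in advance, player II being told the $c$th component of a key when he gives it color $c$. Logarithms are to the base 2, and $\|\cdot\|$ is total variation distance.

The following form of Arrow's theorem, due to Kalai [9] and resting on [6], will be needed; see [13, Corollary 2.60].

*Let $\varphi$ be a $\{0,1\}$-valued function on the subsets of a finite nonempty set. Form $A_1,A_2,A_3$ by placing each element, independently, in exactly one or two of these sets, the six possibilities being equally likely. Let $\eta=P\{\varphi(A_1)=\varphi(A_2)=\varphi(A_3)\}$. Then for some element $x$ one of the functions $\mathbf 1\{x\in A\}$, $\mathbf 1\{x\notin A\}$ differs from $\varphi(A)$ on at most a fraction $C_0\eta$ of the sets $A$, where $C_0$ is an absolute constant.*

LEMMA 3. *From $\Sigma$ and a rational $\gamma>0$ one can compute a rational $\theta\in(0,1)$ with the following property. If $d(\Sigma)\ge\gamma$, then for every $n$ and every process of length $n$ and entropy at most $\theta^2n$, some fair strategy gives $E(\bar u_1+\theta\bar u_2)>\theta^2$.*

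*Proof.* Suppose that for some such process

$$E(\bar u_1+\theta\bar u_2)\le\theta^2\quad\text{for every fair strategy.}\tag{1}$$

It will be shown that $\gamma\le C\theta^{1/24}$ whenever $\theta$ is below a bound computable from $\Sigma$. It then suffices to choose $\theta$ small enough to violate this inequality.

A *position* is a pair consisting of a stage and a port. The entry at position $o$ is $y_o$, and the key at position $x$ is $k_x$. Write $k^c$ for the array of all $k_x^c$, and $k_A^c$ for its restriction to a set $A$ of positions. Let $\mathcal F_o$ consist of the labels and entries shown to player II before $y_o$. Keys of the stage of $o$ and of later stages are independent of $\mathcal F_o$, $y_o$ and the earlier keys. Conditioning on them therefore does not affect any prediction of $y_o$.

In all the strategies below, player II makes the bet of greatest conditional expected return.

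(a) *The bets.* Let $w(\pi)$ be the greatest expected return of a bet when the entry has distribution $\pi$. By linear programming duality there is a random type $T$ with mean $\pi$ and $w(\pi)=E\kappa(T)^2$. Draw $y$ from $T$. Then

$$H(y)=D-E\kappa(T)+I(T;y),\qquad H(y^c)\le I(T;y)+cP\{\kappa(T)\ne c\}.$$

Hence

$$w(\pi)-c^2-2c\big(D-c-H(y)\big)=E(\kappa(T)-c)^2+2cI(T;y)\ge H(y^c)/c.\tag{2}$$

Next, the quantity $\sum_cc(c-H(y^c))$ equals $\kappa(\tau)^2$ when $y$ is drawn from a colored type $\tau$, and is at most $D^2-1$ for a point mass. It follows that

$$\Delta(\pi):=w(\pi)-\sum_cc\big(c-H(y^c)\big)\ge P\{\kappa(T)=D\}+\sum_cI(T;y^c).$$

By Pinsker's inequality there is a colored type $\tau$ whose marginals satisfy

$$\sum_c\|\pi^c-\tau^c\|\le C\Delta(\pi)^{1/2}.\tag{3}$$

(b) *The entropy count.* Put $s_c=\sum_oH(y_o^c\mid\mathcal F_o,k^c)$. Let player II use color $c$ everywhere and make no claims, so that $u_2=0$. By the chain rule,

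$$\sum_oH(y_o\mid\mathcal F_o,k^c)\le H(i_1,\dots,i_n\mid k^c)\le(D-c)mn+\theta^2n.$$

Thus (1) and (2) give

$$s_c\le C\theta^2n.\tag{4}$$

Now take any fair strategy with optimal bets. Let $\mathcal G_o$ be the information of player II when he bets on $y_o$, and $\pi_o$ the conditional distribution of $y_o$. Let $n_c$ be the expected number of keys given color $c$, and put

$$J_c=c(mn-n_c)-\sum_oH(y_o^c\mid\mathcal G_o).$$

The array $k^c$ has entropy $cmn$, and each key of color $c$ tells player II exactly $c$ bits of it. Hence $\sum_oI(y_o^c;k^c\mid\mathcal G_o)\le c(mn-n_c)$, and so $J_c\ge-s_c$. From the definition of $\Delta$,

$$nE\bar u_1=\sum_oE\Delta(\pi_o)+\sum_ccJ_c\ge-C\theta^2n.\tag{5}$$

(c) *Each entry has a source.* Let $\mu_o^c(A)$ be the conditional distribution of $y_o^c$ given $\mathcal F_o$ and $k_A^c$. This is a function of $\omega$.

Let player II color the keys according to a fixed partition $A_1,\dots,A_q$ of the positions, making no claims. Then $E\bar u_1\le C\theta$ by (1). Define $J_c'$ as $J_c$, with $(\mathcal F_o,k^c_{A_c})$ in place of $\mathcal G_o$. The argument above gives $J_c'\ge-s_c$. Also $J_c-J_c'$ is the sum over $o$ of the expected relative entropies of $\pi_o^c$ with respect to $\mu_o^c(A_c)$. By (4) and (5),

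$$\sum_oE\Delta(\pi_o)+\sum_c(J_c-J_c')\le C\theta n.$$

For the rest of (c), let $o$ be a uniformly random position independent of $\omega$. By (3) and Pinsker's inequality there are random colored types $\tau_o$ with

$$E\sum_c\|\mu_o^c(A_c)-\tau_o^c\|\le C\theta^{1/2}.\tag{6}$$

One marginal of a colored type is a point mass and the others are uniform.

Let $\varphi^c(A)=1$ if $\mu_o^c(A)$ has an atom of mass at least $3/4$, and $\varphi^c(A)=0$ otherwise. Write $\approx$ for equality outside an event of probability $C\theta^{1/2}$, uniformly in the fixed sets involved. By (6),

$$\sum_c\varphi^c(A_c)\approx1\quad\text{for every partition.}$$

By (4), $\varphi^c(\text{all positions})\approx1$, and therefore $\varphi^c(\emptyset)\approx0$ for every $c$. Partitions with two nonempty parts now give $\varphi^a(A)\approx1-\varphi^b(A^*)$ for $a\ne b$, where $A^*$ is the complement of $A$. Since $q\ge3$, it follows that $\varphi^c(A)\approx\varphi^1(A)=:\varphi(A)$. Partitions with three parts then give

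$$\varphi(A\cup A')\approx\varphi(A)+\varphi(A')\quad\text{for disjoint }A,A'.\tag{7}$$

Three random sets formed as in Kalai's theorem divide the positions into six cells. By (7), except with probability $C\theta^{1/2}$, exactly one cell has $\varphi=1$ and the three sets do not all have the same value of $\varphi$. Apply the theorem for each value of $(o,\omega)$. It yields a position $\rho(o)$, depending on $\omega$, and a bit $\epsilon$, depending on $(o,\omega)$, such that

$$\varphi(Z)\approx\mathbf 1\{\rho(o)\in Z\}+\epsilon\pmod 2$$

for a uniformly random set $Z$.

To pass to a fixed set $A$ we use the self-correction device of [3]. By (7), $\varphi(A)\approx\varphi(Z)+\varphi(Z\triangle A)\pmod2$, and both $Z$ and $Z\triangle A$ are uniform. Thus $\varphi^c(A)\approx\mathbf 1\{\rho(o)\in A\}$.

Let $d_o^c(A)$ be the distance from $\mu_o^c(A)$ to the nearest point mass if $\rho(o)\in A$, and to the uniform distribution otherwise. Together with (6), the last relation gives

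$$Ed_o^c(A)\le C\theta^{1/2}\quad\text{for every }c\text{ and every fixed }A.\tag{8}$$

(d) *The sources can be recognized, and are almost all distinct.* Put $\alpha=\theta^{1/6}$. Choose disjoint random sets $B_1,\dots,B_q$, independent of $\omega$, by putting each position independently in each $B_c$ with probability $\alpha$.

Call a distribution *flat* if it is within $\alpha$ of uniform, and *sharp* if it is within $\alpha$ of a point mass. A pair $(x,o)$ is a *$c$-alarm* if $\mu_o^c(B_c)$ is flat and $\mu_o^c(B_c\cup\{x\})$ is sharp. Its *prediction* is the most probable value of the latter distribution. For small $\alpha$, an alarm requires that $x$ belong to an earlier stage than $o$.

Call $o$ *good* if, for every $c$, the pair $(\rho(o),o)$ is a $c$-alarm with a correct prediction, and no other $c$-alarm has first term $\rho(o)$ or second term $o$. In particular $\rho$ is one-to-one on good positions. We claim that

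$$E\,\#\{o:o\text{ is not good}\}\le C\alpha^{1/4}n.\tag{9}$$

Fix $c$ and write $B=B_c$. By (8), for a random $o$ the probability that $\mu_o^c(B)$ is not flat is at most $\alpha+C\alpha^2$. The probability that $\rho(o)\in B$ and $\mu_o^c(B)$ is not sharp is at most $C\alpha^2$. Conditioning on $\rho(o)\in B$ amounts to adjoining $\rho(o)$ to $B$. Therefore

$$E\,\#\{o:(\rho(o),o)\text{ is a }c\text{-alarm}\}\ge(1-C\alpha)mn.\tag{10}$$

Now condition on $B$ and fix $x\notin B$. List the labels and the components of the entries in order of appearance as $z_1,z_2,\dots$, putting $y_o^c$ first among the components of $y_o$. Set

$$\ell_r=\log\frac{P(z_r\mid z_1,\dots,z_{r-1},k_B^c,k_x^c)}{P(z_r\mid z_1,\dots,z_{r-1},k_B^c)}.$$

By Bayes' formula,

$$\sum_r\ell_r=c+\log P(k_x^c\mid z_1,z_2,\dots,k_B^c)\le c.$$

Mark the index of $y_o^c$ if $(x,o)$ is a $c$-alarm. Whether $r$ is marked is determined by the conditioning variables in the numerator of $\ell_r$. Let $j_x$ be the number of marked indices, $U_x$ the sum of the unmarked $\ell_r$, and $\zeta_x$ the sum of $(c-\ell_r)^+$ over the marked ones. For $x\in B$ put all three equal to zero. Then

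$$cj_x-\zeta_x+U_x\le c.\tag{11}$$

The partial products of the unmarked $2^{-\ell_r}$ form a supermartingale. Hence $E2^{-U_x}\le1$, and so $EU_x\ge0$. At a marked index, the conditional expectation of $(c-\ell_r)^+$ is at most $\log(1+2^c\alpha)$ plus the entropy of a sharp distribution. Thus $E\zeta_x\le C\alpha^{1/2}Ej_x$.

Sum (11) over $x$, average over $B$, and use (10). For small $\alpha$ this gives

$$\sum_xEj_x\le2mn,\qquad\sum_xE\zeta_x+\sum_xEU_x\le C\alpha^{1/2}n.$$

The inequality $2^{-U}-1+U\ln2\ge\frac12(U^-\ln2)^2$, where $U^-=\max(-U,0)$, shows that $E(U_x^-)^2\le CEU_x$. By (11), $(j_x-1)^+\le U_x^-+\zeta_x$. The Schwarz inequality now gives

$$\sum_xE(j_x-1)^+\le C\alpha^{1/4}n.\tag{12}$$

The total number of $c$-alarms is at most $mn+\sum_x(j_x-1)^+$. By (10) and (12), the expected number not of the form $(\rho(o),o)$ is at most $C\alpha^{1/4}n$. By (12), the same bound holds for the number which share their first term with another alarm. Each prediction is wrong with conditional probability at most $\alpha$. These bounds and (10) prove (9).

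(e) *Testing the pattern of sources.* Let player II choose the sets $B_c$ at the outset and play as follows.

At position $o$ he examines each earlier key $x$, with the color $c$ which he gave it, to see whether $(x,o)$ is a $c$-alarm. If exactly one key passes this test, he claims its color and its prediction. Otherwise he makes no claim.

At stage $t$ he draws a uniform bit $\xi(t)$ and, for each letter $e$, a uniform color $r(t,e)$ for the port $(e,1)$. He colors $(e,2)$ so as to send the faithful message with bit $\xi(t)$. These choices are overridden at the positions in $B_c$, which always receive color $c$. He therefore has the information needed to recognize the alarms just described.

At a good position $o$ his claim is correct, and its color is that of the key $\rho(o)$.

Condition on $\omega$ and the sets $B_c$. The variables $\xi(t)$ and $r(t,e)$ remain independent and uniform. Call a stage *clean* if all its positions are good and lie outside $\bigcup B_c$. No penalty is incurred at a clean stage.

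The *source stages* of $t$ are the stages containing $\rho(o)$ for a position $o$ of $t$. Call $t$ *safe* if it, its source stages and their source stages are all clean. Since $\rho$ is one-to-one on good positions, the number of unsafe stages is at most $1+m+m^2$ times the number of unclean ones.

Call a clean stage $t$ *aligned* if for each letter $e$ there is a stage $\sigma_et$ such that $\rho$ takes the ports $(e,1),(e,2)$ of $t$ to the ports $(e,1),(e,2)$ of $\sigma_et$, respectively. Each $\sigma_e$ is one-to-one on the aligned stages. Extend it to a permutation of $\{1,\dots,n\}$. With the labels played by player I this is a model of $\Sigma$, so at least $\gamma n$ stages are unsatisfied.

Two kinds of safe stage $t$ have a fault with conditional probability at least $1/3$.

First suppose that $t$ is not aligned, and take a letter $e$ for which alignment fails. The sources of its two ports may be the two ports of a single letter at a single stage. In that case either the letter is wrong or the order is reversed, and fault (i) is certain. Otherwise the sources belong to different pairs $(t',e')$ and $(t'',e'')$, say with $t'\le t''$. The variable $r(t'',e'')$ is independent of the color of the first source and of the code to be sent by the second pair. The code received is therefore uniform, and it is the negative of a message with probability $M/q\ge1/3$.

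Next suppose that $t$ and all the $\sigma_et$ are aligned, but $t$ is unsatisfied. If a condition $L_e$ fails, fault (i) is certain. If a relation fails, the bits compared in (ii) are $\xi(\sigma_a\sigma_bt)$ and $\xi(\sigma_{a'}\sigma_{b'}t)$ for two distinct stages. They differ with probability $1/2$.

If an unsatisfied stage $t$ is not of the second kind, then $t$ or some $\sigma_et$ is unsafe or of the first kind. Thus $\gamma n$ is at most $1+|E|$ times the number of stages which are unsafe or of one of the two kinds. By (9), the expected number of unclean stages is at most $C\alpha^{1/4}n$. Consequently

$$E\bar u_2\ge\frac{\gamma}{3(1+|E|)}-C\theta^{1/24}.$$

For the same strategy (5) gives $E\bar u_1\ge-C\theta^2$. Substitution in (1) yields $\gamma\le C\theta^{1/24}$, and the proof is complete.

The strategy in Lemma 3 depends on $n$, whereas the definition of approachability calls for a single strategy.

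LEMMA 4. *Let $d(\Sigma)\ge\gamma$ and let $\theta$ be as in Lemma 3. Suppose that, against fair strategies, the first $n$ stages form a process of entropy at most $\theta^2n/2$ for all large $n$. Then some fair strategy gives $\limsup E(\bar u_1+\theta\bar u_2)\ge\theta^2$.*

*Proof.* Divide time into blocks $(n_{l-1},n_l]$ with $n_{l-1}/n_l\to0$. The rows and keys of the $l$th block form a process of entropy at most $\theta^2n_l/2+mDn_{l-1}$. For large $l$ this is at most $\theta^2(n_l-n_{l-1})$. The distribution of this process does not depend on the fair play in earlier blocks. In each such block player II ignores the past and uses the strategy of Lemma 3.

**6. Player I without recall.** A player who remembers his moves could fill his entries with private random choices, and Lemma 3 would say nothing about him. A player without recall can be prevented from doing so. Forged reports of his own moves can be made to look exactly like true ones, and they disagree with his actual moves to the extent that he randomizes.

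Enlarge each row $i$ of §3 to a pair $(i,b)$ with $b\in\{0,1\}$. The bit $b$ has no effect on $u_1$, $u_2$ or the signal. Put $\psi=1$ if the column is forged and reports a row other than $i$, and $\psi=0$ otherwise.

THEOREM 1. *From a Turing machine one can compute a game $(G,\mathscr I)$ of the kind defined in §1, with $N=1$ and rational entries, and a rational interval $S$, with the following properties.*

(a) *If the machine halts, $S$ is approachable with a pure strategy.*

(b) *If it does not halt, then for every $f$ there is an $h$ such that $\limsup E\delta_n\ge1$, and hence $P\{\limsup\delta_n\ge1\}>0$.*

*In particular, approachability of an interval in these games is undecidable.*

*Proof.* Take $\Sigma$ and $\gamma$ from Lemma 1(b), and $\theta$ from Lemma 3. For an integer $L'$ to be chosen, put

$$g=u_1+\theta u_2+L'(b-\psi),\qquad S=[-(1+\theta)L,\,0].$$

It suffices to prove (b) with $\theta^2$ in place of $1$, since the payoffs can be rescaled.

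If the machine halts, player I uses the strategy of Lemma 2. Since it is pure, he can reconstruct his own row and so compute $\psi$ from the signal. He plays $b_1=0$ and $b_{t+1}=\psi_t$. The partial sums of $b-\psi$ are then $0$ or $-1$, and $u_1+\theta u_2\ge-(1+\theta)L$ at every stage. Lemma 2 gives (a).

Suppose the machine does not halt, and fix $f$. Let $p_t$ be the distribution which $f$ assigns to $i_t$ after the signals received. Taking expectations against any fair strategy, put

$$\beta_n=E\bar b,\qquad\chi_n=\frac1n\sum_{t\le n}E\Big(1-\sum_ip_t(i)^2\Big).$$

Against a fair strategy the signals contain the rows $i_t$, so the entropy of the process is $\sum_tEH(p_t)$. Since $H(p)\le C(1-\max_ip(i))^{1/2}$ and $\sum_ip(i)^2\le\max_ip(i)$,

$$H(i_1,\dots,i_n\mid k_1,\dots,k_n)\le Cn\chi_n^{1/2}.\tag{13}$$

Consider the following *forger*. He uses only forged columns, so he knows all past signals and can compute $p_t$. He reports a row drawn from $p_t$, together with uniform keys. The signals then have exactly the distribution which they have against a fair strategy. Given the past signals, the reported row is independent of the actual one. Thus, against the forger,

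$$E\bar b=\beta_n,\qquad E\bar\psi=\chi_n,\qquad E\bar g_n=-(1+\theta)L+L'(\beta_n-\chi_n).\tag{14}$$

Against a fair strategy, on the other hand, $E\bar g_n\ge-2L+L'\beta_n$.

If either the forger or some fair strategy gives $\limsup E\delta_n\ge1$, there is nothing to prove. Otherwise, for all large $n$,

$$L'(\chi_n-\beta_n)\le1,\qquad L'\beta_n\le2L+1,$$

so that $\chi_n\le(2L+2)/L'$. Choose $L'$, independently of $f$, so large that the right side of (13) is then at most $\theta^2n/2$. Against a fair strategy $\psi=0$, and so $g\ge u_1+\theta u_2$. Lemma 4 now gives $\limsup E\delta_n\ge\theta^2$. The last assertion of (b) follows from Fatou's lemma, since $\delta_n$ is bounded.

An interval is the simplest target for which such a result can hold, because approachability of a half-line is settled by the minimax theorem. With two coordinates the gap $\gamma$ is not needed, and the reduction becomes exact.

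THEOREM 2. *From any system $\Sigma$ one can compute a rational game of the kind defined in §1, with $N=2$, and a square $S$ which is approachable if and only if $d(\Sigma)=0$. Consequently, among rational games with $N=2$ and square targets, neither the approachable instances nor the remaining instances are recursively enumerable.*

*Proof.* Put $g=(u_1,\ u_2+b-\psi)$ and $S=[-L,0]^2$. If $d(\Sigma)=0$, the strategy used for Theorem 1(a) approaches $S$.

Conversely, suppose $f$ approaches $S$. Against the fair strategy which uses one color and makes no claims, the second coordinate is $b$. Hence $\beta_n\to0$. Against the forger, the average of the second coordinate has expectation $-L+\beta_n-\chi_n$. Hence $\chi_n\to0$, and by (13) the entropy is $o(n)$. If $d(\Sigma)>0$, Lemma 4 provides $\theta>0$ and a fair strategy for which the linear form $g^1+\theta g^2$ has expected average at least $\theta^2/2$ infinitely often. This form is nonpositive on $S$, a contradiction.

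The sets of tiles which fail to tile the plane are recursively enumerable, by compactness. By Berger's theorem those which tile it are not. Lemma 1(a) therefore shows that the approachable instances are not recursively enumerable, which already gives undecidability without the use of [4] and [5]. Lemma 1(b) gives the assertion for the remaining instances.

**7. Pure strategies and teams.** The results of this section involve no lack of recall. Let $N=1$ and regard $g$ as a payment from player I to player II. The *pure-strategy value* is

$$\inf_{f\text{ pure}}\ \sup_h\ \limsup_nE\bar g_n.$$

In a *team game*, player I is replaced by two partners who randomize independently. After each stage both partners are told their two moves and one common signal. Player II is told all moves, but not the signal. The *team value* is defined by the same formula, with the infimum taken over all pairs of behavior strategies for the partners.

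THEOREM 3. *From a Turing machine one can compute a rational two-person game whose pure-strategy value is at most $0$ if the machine halts and at least $1$ otherwise. One can also compute a rational team game whose team value has the same property. Hence no algorithm approximates either value to within $1/3$ for all such games.*

*Proof.* Take $\Sigma,\gamma,\theta$ as in Theorem 1. Use the game of §3 with regular columns only and $g=u_1+\theta u_2$. A pure strategy yields a process of entropy zero. By Lemmas 2 and 4, the pure-strategy value is at most $0$ in the first case and at least $\theta^2$ in the second.

For the team game, let each partner name a row. The row of the first is played, and an amount $L'$ is added to $g$ whenever the two rows differ. If the machine halts, both partners follow the strategy of Lemma 2.

Otherwise fix their strategies. Let $p_t,p_t'$ be their conditional distributions at stage $t$, and let $\chi_n$ now be the expected frequency of disagreement against fair strategies. If $L'\chi_n\ge2L+1$ infinitely often, any fair strategy gives $\limsup E\bar g_n\ge1$. Suppose instead that $\chi_n<(2L+1)/L'$ for all large $n$. The conditional probability of disagreement is at least $1-\max p_t$ and at least $1-\max p_t'$. The entropy of the process is therefore at most

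$$\sum_{t\le n}E\big(H(p_t)+H(p_t')\big)\le Cn\chi_n^{1/2}.$$

For a sufficiently large computable $L'$, Lemma 4 applies, and the team value is at least $\theta^2$. Multiplying the payoffs of both games by $\theta^{-2}$ completes the proof.

Thus the formulas of [7], [8] and [16] have no computable extension to all games in which the opponent can secretly influence the signals.
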